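# Almost linear time preconditioning of sparse PDE-constrained optimization with nonsymmetric diagonally dominant state matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of a semismooth Newton method for optimal control with an $L^1$ cost and box constraints leads to a Schur complement $S=LM^{-1}L^\top+D$. The diagonal matrix $D\ge0$ carries the regularization parameter and the active set. We assume that the $n\times n$ state matrix $L$ is diagonally dominant by rows, has a bounded number of nonzeros per column and has a polynomially conditioned comparison matrix, and that the mass matrix $M$ is diagonal and quasi-uniform. Symmetry of $L$ is not required. For every fixed $\gamma>0$ we give a randomized construction of a preconditioner that places the spectrum of $S$ in $[\frac12,1]$. It is built and applied in $O(n^{1+\gamma})$ exact arithmetic operations, uniformly in $D$. The result covers upwind discretizations of convection-dominated problems with unbounded mesh Péclet number. We also show that allowing polynomially graded mass matrices, or replacing row dominance by column dominance, would give almost linear time solvers for general sparse, polynomially conditioned systems.

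## 1. Introduction

Optimal control problems with an $L^1$ cost produce controls that vanish on much of the domain, and so indicate where actuators should be placed [21]. They are usually solved by semismooth Newton methods. Almost all of the work goes into saddle point systems with Schur complement
$$S=LM^{-1}L^\top+D. \tag{1.1}$$
Here $L$ is the discretized state operator and $M$ is the lumped mass matrix. The matrix $D=\alpha^{-1}\Pi_{\mathcal I}M$ depends on the regularization parameter $\alpha$ and on the current inactive set $\mathcal I$. One would like to solve with $S$ about as fast as with $L$, whatever $\alpha$ and $\mathcal I$ are.

If no constraint is active and $L+L^\top\succeq0$, the matching approximation of Pearson and Wathen [13, 14] achieves this, with eigenvalues in $[\frac12,1]$. Porcelli, Simoncini and Tani [17] adapted it to active sets. Porcelli, Simoncini and Stoll [16], whose paper is our starting point, treated sparse control of Poisson and convection-diffusion equations. They obtain the interval $[\frac12,\zeta^2+(1+\zeta)^2]$, where $\zeta$ depends on $L$, $\alpha$ and $\mathcal I$. In their convection-diffusion tests the number of MINRES steps roughly triples as $\alpha$ falls from $10^{-1}$ to $10^{-5}$. Other preconditioners for constrained problems are analyzed in [8, 9, 12, 18, 23].

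The state equation is much better understood. Diagonally dominant systems can be solved in nearly linear time, both in the symmetric case [20] and in the nonsymmetric case [1, 5, 6]. These solvers do not apply to $S$, which behaves like a fourth order operator and is in general not diagonally dominant. We know of no earlier almost linear bound for (1.1) that is uniform in $\alpha$, $\mathcal I$ and the mesh Péclet number.

We prove such a bound. Under the assumptions summarized in the abstract, which are stated precisely as (A1)–(A3) below, we construct with high probability a symmetric matrix $\widehat S$ such that
$$\tfrac12\widehat S\preceq S\preceq\widehat S .$$
The construction and each application of $\widehat S^{-1}$ cost $O(n^{1+\gamma})$ operations, for any fixed $\gamma>0$ (Theorem 5.2). The interval of the unconstrained case is thus recovered for every active set. The proof is algebraic and uses neither mesh geometry nor elliptic regularity. It is a complexity result with very large constants, and it concerns the linear systems, not the number of Newton steps.

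There are three steps. First, the error of the matching approximation is described by the absorption probabilities of a random walk. Second, the walk can be cut into a few stages, at ever smaller sets of nodes, so that few walkers meet in any one stage. Third, each stage can be replaced by a sparse matrix to high accuracy.

The third step is the hardest. For undirected graphs, Li and Schild [11] obtained a compression of this kind from random spanning trees, and we borrow their idea of scoring edges against a subspace. For directed graphs we instead cancel the bias of sparsification by extrapolation. We also use powering of walks [6, 15], sampling along short cycles [2, 4], random projections [19] and recursive Chebyshev iteration [20].

Section 2 states the model problems and the assumptions. Section 3 introduces the random walk and cuts it into stages, and Section 4 compresses the stages. Section 5 builds the preconditioner, and Section 6 examines the assumptions.

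### Notation

For an index set $\mathcal X$, the matrix $I_{\mathcal X}$ consists of the corresponding rows of the identity, and $\Pi_{\mathcal X}=I_{\mathcal X}^\top I_{\mathcal X}$. We write $\mathbf 1$ for the vector of ones, $\mathbf 1_{\mathcal X}=\Pi_{\mathcal X}\mathbf 1$ and $D_\pi=\operatorname{diag}(\pi)$. The order $\le$ is entrywise, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. Arithmetic is exact. *With high probability* (w.h.p.) means with failure probability at most $n^{-c}$, for any prescribed constant $c$.

## 2. Model problems

We minimize
$$\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)},\qquad \alpha>0,\ \beta\ge0,$$
subject to $u_a\le u\le u_b$ and
$$-\nabla\cdot(\varepsilon\nabla y)+w\cdot\nabla y+\sigma y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}$$
With lumped mass matrices, the reduced Newton equation of [16, Section 3.2] has the matrix
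$$J=\begin{bmatrix}M&L^\top\\ L&-D\end{bmatrix}.$$
The remaining components of the Newton step are recovered in $O(n)$ operations. The parameters $\alpha,\beta,u_a,u_b$ enter $J$ only through $D$. From now on $D$ is an **arbitrary** nonnegative diagonal matrix.

We fix constants $d,k,\chi$ and assume the following.

- **(A1)** $L_{ii}>0$ and $L_{ii}\ge\sum_{j\ne i}|L_{ij}|$ for all $i$. Each column of $L$ has at most $d$ nonzeros.
- **(A2)** The entrywise modulus $P_L=|I-\operatorname{diag}(L)^{-1}L|$ satisfies $\kappa:=\|\sum_{t\ge0}P_L^t\|_\infty\le n^k$.
- **(A3)** $M$ is positive diagonal and $\max_iM_{ii}\le\chi\min_iM_{ii}$.

If $L$ is a nonsingular M-matrix, then $\kappa=\|L^{-1}\operatorname{diag}(L)\|_\infty\le\sqrt n\,\operatorname{cond}(L)$. In general the same bound holds for the comparison matrix, whose off-diagonal entries are $-|L_{ij}|$.

### 2.1. Admissible PDE constraints

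Let $\varepsilon\ge0$, $w$ and $\sigma\ge0$ be bounded functions. On a uniform grid of width $h$, in any fixed dimension, the upwind finite volume scheme for (2.1) is
$$(Ly)_i=\sum_{j\sim i}(\varepsilon_{ij}+w_{ij}^{\rm in})(y_i-y_j)+M_{ii}\sigma_iy_i .$$
Here $\varepsilon_{ij}\ge0$ is the diffusive transmissibility, $w^{\rm in}_{ij}\ge0$ is the inflow from cell $j$ to cell $i$, and $y_j=0$ outside $\Omega$. Assumptions (A1)–(A3) hold in each of the following cases.

1. The wind is divergence free, fluxes are integrated exactly, and $\varepsilon\ge h^r$ for some fixed $r$. The convective part then has nonnegative row and column sums, so its symmetric part is semidefinite and $\operatorname{cond}(L)$ is polynomial in $1/h$. This includes the recirculating wind of [16].
2. The reaction coefficient is bounded below by a positive constant. Then $\kappa=O(h^{-2})$ for any wind, even when $\varepsilon=0$.
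3. The equation is time dependent, and $L$ is the all-at-once implicit Euler matrix with $n_t$ equal steps on a fixed interval. Then $\kappa=O(n_th^{-2})$ for any wind, again including $\varepsilon=0$.

The SUPG matrices used in the experiments of [16] are in general not diagonally dominant and are not covered.

## 3. The Schur complement and a random walk

Until Theorem 5.2 we suppose that $M=I$ and that $L$ has nonpositive off-diagonal entries. Fix $\theta\in(0,\frac12]$ and put
$$b=\lceil n^\theta\rceil,\qquad\rho=(d+1)b.$$
Constants $C$ and those in $O(\cdot)$ may depend on $\theta,d,k,\chi$. We write $O^*(t)$ for $O(b^ct)$, where the exponent $c$ is **absolute**. We take $n$ so large that each factor $C\log^Cn$ that occurs is at most $b$. Smaller systems are solved directly. There will be polynomially many random steps, so w.h.p. all of them succeed.

The matching approximation of $S$ is $BB^\top$ with $B=L+D^{1/2}$. Define
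$$P=I-\operatorname{diag}(B)^{-1}B,\qquad\Gamma=\operatorname{diag}(B)^{-1}D^{1/2},\qquad H=B^{-1}D^{1/2}=(I-P)^{-1}\Gamma .$$
Then $0\le P\le P_L$ and $P\mathbf 1+\Gamma\mathbf 1\le\mathbf 1$. Consider a walker at $x$ that moves to $y$ with probability $P_{xy}$, is absorbed at $x$ with probability $\Gamma_{xx}$, and is lost otherwise. The entry $H_{xy}$ is the probability that a walker started at $x$ is absorbed at $y$.

**Proposition 3.1.** *We have $\|H\|^2\le n$ and*
$$\tfrac13(I+HH^\top)\preceq B^{-1}SB^{-\top}\preceq3(I+HH^\top).$$

*Proof.* The first claim follows from $\|H\|^2\le\|H\|_1\|H\|_\infty$. Since $B^{-1}L=I-H$, the quadratic form of $B^{-1}SB^{-\top}$ is $\|x-z\|^2+\|z\|^2$ with $z=H^\top x$. This is within a factor $3$ of $\|x\|^2+\|z\|^2$. ∎

The quantity $\zeta$ of [16] is $\|I-H\|$. It can be large because many walkers may end at the same node. For example, one-dimensional transport $(Ly)_i=y_i-y_{i-1}$ with $D=e_1e_1^\top$ gives $\|H\|^2=n/4$.

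### 3.1. Tools

We recall five known results. All matrices and graphs in them have size $n^{O(1)}$.

**(T1) Solves** [1, Theorem 2], [5, Theorem 1.1 and Corollary 1.2]. Let $A\ge0$ be $n\times n$ with at most $m$ nonzeros, $m\ge n$. Suppose $A\mathbf 1\le\mathbf 1$ and $\|(I-A)^{-1}\|\le n^{O(1)}$. For any fixed $c$, one can construct w.h.p. a linear operator within $n^{-c}$ of $(I-A)^{-1}$. The construction, and each application of the operator or its transpose, costs $O(m\log^{O(1)}n)$.

To obtain this form, compute $\pi$ with $(I-A)^\top\pi\approx\mathbf 1$ by [1]. Then $D_\pi(I-A)$ is a principal submatrix of an Eulerian Laplacian of order $n+1$. A fixed number of Richardson steps with the sparse LU factors of [5] defines a linear operator.

**(T2) Row norms** (random projection, as in [19]). Averaging $(Ag)_i^2$ over $O(\log n)$ independent random sign vectors $g$ gives w.h.p. all squared row norms of $A$ within a factor $3/2$. When the products are computed by (T1), there is also an additive error $n^{-c}$, with $c$ as large as we wish.

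**(T3) Short cycles** [4]. The edges of a graph with $n'$ vertices and $m'$ edges can be split, in time $(m'+n')^{1+o(1)}$, into edge-disjoint cycles of length $(n')^{o(1)}$ and $(n')^{1+o(1)}$ other edges. The algorithm is randomized, and its output can be checked. We use the weaker bounds $O^*(m'+n')$, $b$ and $bn'$, respectively.

**(T4) Matrix concentration** [22]. Let $Z_i$ be independent random matrices with mean zero, and let $v$ bound the norms of $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$. If $\|Z_i\|\le a$, then w.h.p. $\|\sum Z_i\|=O(\sqrt{v\log n}+a\log n)$. If the $Z_i$ are fixed matrices multiplied by random signs, the second term can be omitted.

**(T5) Chebyshev iteration.** Let $A,Z$ be symmetric positive definite, with the spectrum of $ZA$ in a known interval $[a_1,a_2]$, $a_1>0$. For $0<\eta<1$ there is an explicit polynomial $p$ of degree $O(\sqrt{a_2/a_1}\log(2/\eta))$ such that $(1-\eta)A^{-1}\preceq p(ZA)Z\preceq A^{-1}$.

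We also use the following identity for $K=D_\pi-W$:
$$2u^\top Ku=\sum_{x,y}W_{xy}(u_x-u_y)^2+\sum_x(K\mathbf 1+K^\top\mathbf 1)_x\,u_x^2. \tag{3.1}$$
If $W$, $K\mathbf 1$ and $K^\top\mathbf 1$ are nonnegative, it gives an explicit factorization $\frac12(K+K^\top)=VV^\top$. The number of nonzeros of $V$ is $O(n+\operatorname{nnz}W)$.

### 3.2. Stopping sets

For a set $\mathcal T$ of nodes, let
$$P_{\mathcal T}=(I-\Pi_{\mathcal T})P,\qquad E_{\mathcal T}=\big[\,I_{\mathcal T}^\top,\ (I-\Pi_{\mathcal T})\Gamma\,\big].$$
These matrices describe the walk stopped on reaching $\mathcal T$. The vector $u=Hv$ satisfies $u=Pu+\Gamma v$, and hence $u=P_{\mathcal T}u+E_{\mathcal T}[I_{\mathcal T}u;v]$. For any set $\mathcal X$ it follows that
$$I_{\mathcal X}u=Q\begin{bmatrix}I_{\mathcal T}u\\ v\end{bmatrix},\qquad Q=I_{\mathcal X}(I-P_{\mathcal T})^{-1}E_{\mathcal T}. \tag{3.2}$$
We call $Q$ the *hitting matrix* of $(\mathcal X,\mathcal T)$. It is nonnegative, with row sums at most $1$. The next result shows that a small set $\mathcal T$ suffices to control its column sums. The sampling schedule is modelled on the analysis of random greedy algorithms [3].

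**Proposition 3.2.** *Given $\mathcal X$ with $N=|\mathcal X|\ge1$, one can find w.h.p., in $O^*(n)$ operations, a set $\mathcal T$ with $|\mathcal T|\le CN\log n/b$ such that all column sums of $Q$ are at most $\rho$. In particular $\|Q\|^2\le\rho$.*

*Proof.* Put $\mu=\mathbf 1_{\mathcal X}+n^{-1}\mathbf 1$, so that $\mathbf 1^\top\mu\le2N$. Let
$$\phi_{\mathcal T}(y)=\sum_x\mu_x\Pr(\text{the walk from $x$, stopped at $\mathcal T$, visits $y$}).$$
This quantity decreases when $\mathcal T$ grows.

It suffices to achieve $\phi_{\mathcal T}\le b$ outside $\mathcal T$. Indeed, a walker stopped at $z\in\mathcal T$ either starts there or arrives from one of at most $d$ nodes outside $\mathcal T$. The corresponding column sum is therefore at most $1+db$. A walker absorbed at $y\notin\mathcal T$ visits $y$, so the other column sums are at most $b$.

We first estimate $\phi_{\mathcal T}$. With $G=(I-P_{\mathcal T})^{-1}$ and $\pi=G^\top\mu$, the Markov property gives $\phi_{\mathcal T}(y)=\pi_y/G_{yy}$. Let $K=D_\pi(I-P_{\mathcal T})$ and take $V$ from (3.1). Then
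$$\|e_y^\top K^{-1}V\|^2=(K^{-1})_{yy}=1/\phi_{\mathcal T}(y)\ge1/(2n).$$
The vector $\pi$ computed by (T1) is exact for a starting vector within a factor $1\pm1/n$ of $\mu$, entrywise. Hence (T2) gives all $\phi_{\mathcal T}(y)$ within a factor $2$ in $O^*(n)$ operations.

Start with $\mathcal T=\emptyset$ and $\mathcal Y_{-1}=\{1,\dots,n\}$. For $i=0,\dots,\lceil\log_2n\rceil$ do the following.

1. Let $\mathcal Y_i$ consist of those $y\in\mathcal Y_{i-1}\setminus\mathcal T$ for which the estimate of $\phi_{\mathcal T}(y)$ exceeds $b/2$.
2. Add each $y\in\mathcal Y_i$ to $\mathcal T$, independently with probability $p_i=\min(1,2^i/n)$.

The last $p_i$ equals $1$. Thus every node outside the final set was discarded in step 1, and satisfies $\phi_{\mathcal T}(y)\le b$.

We count the additions made while all estimates are accurate. Members of $\mathcal Y_i$ have $\phi_{\mathcal T}>b/4$ when they are selected. Since $\sum_y\phi_\emptyset(y)\le2Nn$, round $0$ adds at most $8N/b$ nodes in expectation.

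Let $\mathcal T'$ be the set after round $i$. On a fixed trajectory, the $j$th distinct element of $\mathcal Y_i$ is still visited and lies outside $\mathcal T'$ with probability at most $(1-p_i)^j$. Summing over $j$ and averaging over trajectories gives
$$\mathbb E\sum_{y\in\mathcal Y_i\setminus\mathcal T'}\phi_{\mathcal T'}(y)\le2N/p_i .$$
Round $i+1$ therefore adds at most $p_{i+1}\cdot8N/(bp_i)\le16N/b$ nodes in expectation. By Markov's inequality, the smallest set from $O(\log n)$ independent runs has the required size w.h.p. ∎

## 4. Sparse approximation of hitting matrices

Fix $\mathcal X,\mathcal T,N,Q$ as in Proposition 3.2. Simulating independent walks would give a sparse approximation of $Q$, but the walks may be very long. We shall write $Q$, up to a small error, as a signed combination of matrices that can be sampled by short walks.

Fix an accuracy $\eta\in[n^{-2},1]$ and put
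$$m_0=4b^{18}n+b^{12}N\eta^{-2},\qquad m=m_0+8bn.$$

### 4.1. Networks

A *network* consists of a positive vector $\pi\in\mathbb R^n$ and nonnegative matrices $W,R,E$, of sizes $n\times n$, $N\times n$ and $n\times(|\mathcal T|+n)$. With $K=D_\pi-W$, we require
$$R\mathbf 1\le\mathbf 1,\quad R^\top\mathbf 1\le K^\top\mathbf 1,\quad E\mathbf 1\le K\mathbf 1,\quad E^\top\mathbf 1\le2\rho\mathbf 1,\quad\mathbf 1^\top E\mathbf 1\le2N, \tag{4.1}$$
as well as $K^\top\mathbf 1\ge n^{-O(1)}\mathbf 1$ and $\mathbf 1^\top\pi\le n^{O(1)}$. These conditions involve $W$ only through its row and column sums.

The *transfer matrix* of the network is $RK^{-1}E$. Since $K^{-1}\ge0$, it is nonnegative, with row sums at most $1$ and column sums at most $2\rho$. The sum of its entries is at most $\mathbf 1^\top R\mathbf 1\le\mathbf 1^\top\pi$.

Let $\Sigma=\frac12(K+K^\top)$. By (3.1), $\Sigma\succeq n^{-O(1)}I$, so (T1) applies to $K$ and $\Sigma$ after scaling by $D_\pi^{-1}$. The Cauchy–Schwarz inequality gives
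$$(Ru)_i^2\le\sum_xR_{ix}u_x^2,\qquad(E^\top u)_z^2\le(E^\top\mathbf 1)_z\sum_xE_{xz}u_x^2 .$$
Together with (3.1) and (4.1), these inequalities yield
$$\|R\Sigma^{-1/2}\|^2\le2,\qquad\|\Sigma^{-1/2}E\|^2\le4\rho,\qquad\|\Sigma^{-1/2}E\|_F^2\le4N. \tag{4.2}$$
For the last bound, note that column $z$ of $\Sigma^{-1/2}E$ has squared norm at most $2(E^\top\mathbf 1)_z$.

The matrix $Q$ is itself a transfer matrix. Use (T1) to compute $\pi$ with
$$\mathbf 1_{\mathcal X}+(2n)^{-1}\mathbf 1\le(I-P_{\mathcal T})^\top\pi\le\mathbf 1_{\mathcal X}+n^{-1}\mathbf 1,$$
and take $W=D_\pi P_{\mathcal T}$, $R=I_{\mathcal X}$ and $E=D_\pi E_{\mathcal T}$. The column sums of $E$ are at most $\rho+1$, and they total at most $N+1$. Moreover $\mathbf 1^\top\pi\le2N\kappa$. The other conditions are immediate.

The first lemma speeds up a network by a factor $b/2$. Define
$$P_0=\tfrac12(I+D_\pi^{-1}W),\qquad\Phi=\frac1b\sum_{j=0}^{b-1}P_0^j,\qquad\Psi=\frac1b\sum_{j=0}^{b-1}\sum_{i=0}^{j-1}P_0^i,$$
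$$\pi'=2\pi/b,\qquad W'=D_{\pi'}P_0^b,\qquad R'=R\Phi,\qquad E'=D_\pi\Phi D_\pi^{-1}E .$$

**Lemma 4.1.** *The primed data form a network. With $K'$ and $\Sigma'$ defined accordingly,*
$$RK^{-1}E=\tfrac12R\Psi D_\pi^{-1}E+R'K'^{-1}E',\qquad\frac1{2b}\Sigma\preceq\Sigma'\preceq b\Sigma . \tag{4.3}$$

*Proof.* We have $K=2D_\pi(I-P_0)$, $I-P_0^b=b(I-P_0)\Phi$ and $I-\Phi=\Psi(I-P_0)$. Hence
$$(I-P_0)^{-1}=\Psi+b\,\Phi(I-P_0^b)^{-1}\Phi,$$
which gives the identity in (4.3). Also $K'=K\Phi=D_\pi\Phi D_\pi^{-1}K$. The network conditions now follow from $\Phi\ge I/b$, $\Phi\mathbf 1\le\mathbf 1$ and $\pi^\top\Phi\le\pi^\top$.

For the rest of the proof use the inner product $\langle u,v\rangle=u^\top D_\pi v$ and its norm. The row and column sums of $W$ are at most $\pi$, so $2P_0-I$ is a contraction. Thus $\|P_0u\|^2\le\langle u,P_0u\rangle$. With $e=\langle u,(I-P_0)u\rangle$ this gives $\|(I-P_0)u\|^2\le e$, and the same holds for the adjoint of $P_0$.

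Let $e'=\langle u,(I-P_0^b)u\rangle$. From $\langle u,P_0^bu\rangle\le\frac12(\|u\|^2+\|P_0u\|^2)$ we get $e'\ge e/2$. From
$$I-P_0^b=b(I-P_0)-b(I-P_0)\Psi(I-P_0),\qquad\|\Psi\|\le(b-1)/2,$$
we get $e'\le b^2e$. Finally, $u^\top\Sigma u=2e$ and $u^\top\Sigma'u=2e'/b$. ∎

### 4.2. Sparsification with extra accuracy on a subspace

The matrix $W'$ may be dense, and we store it only as a product. We need a normal form for products $A_1\cdots A_t$ of nonnegative matrices, each with $O(m)$ rows, columns and nonzeros.

Put $g_t=\mathbf 1$ and $g_{j-1}=A_jg_j$. After deleting the indices at which some $g_j$ vanishes from the corresponding factors, the matrices $D_{g_{j-1}}^{-1}A_jD_{g_j}$ are stochastic. Split each of them into $O(\log n)$ factors by revealing the column index one binary digit at a time. An intermediate index is a row together with a prefix of positive probability. In $O(tm\log n)$ operations we obtain
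$$A_1\cdots A_t=F\,Y_1\cdots Y_{t'},\qquad t'=O(t\log n). \tag{4.4}$$
Here $F\ge0$ has at most one nonzero per row. Each $Y_i$ is stochastic, has $O(m)$ rows and columns, and has at most two nonzeros per row.

Write $\|A\|_*=\|\Sigma'^{-1/2}A\Sigma'^{-1/2}\|$.

**Lemma 4.2.** *Let $W$ have $O(m)$ nonzeros. Let $U$ be a matrix with $O(m)$ columns such that $\|\Sigma'^{1/2}U\|=O(1)$ and $\|\Sigma'^{1/2}U\|_F^2=O(N)$. Suppose that products with $U$ can be computed, to any fixed inverse polynomial accuracy, in $O^*(m)$ operations.*

*Then in $O^*(m)$ operations one can compute w.h.p. a matrix $\widetilde W\ge0$ with at most $m$ nonzeros and the same row and column sums as $W'$, such that*
$$\|\widetilde W-W'\|_*\le1/b,\qquad\|U^\top(\widetilde W-W')U\|\le\eta .$$

*Proof.* Write $\Sigma=VV^\top$ by (3.1), and let $U_0=b^{-1/2}\Sigma^{-1}V$. Since $U_0U_0^\top=\Sigma^{-1}/b$, Lemma 4.1 gives
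$$\|\Sigma'^{1/2}U_0\|\le1,\qquad\|\Sigma'^{1/2}U_0\|_F^2\le n,\qquad\|A\|_*\le2b^2\|U_0^\top AU_0\|\ \text{ for all }A. \tag{4.5}$$
We treat the two tests $(X,\tau)=(U_0,n)$ and $(X,\tau)=(U,N)$ together.

*The procedure.* Put $W'$ in the form (4.4), with $t'=O(b\log n)$. We maintain a product $FY$, where $F$ is explicit and $Y$ is the product of the factors not yet used. A *stage* multiplies the next factor into $F$. This at most doubles the number $f$ of nonzeros of $F$. The stage then performs thinning rounds as long as
$$f>m_0+4bn_F,$$
where $n_F$ is the number of rows plus columns of $F$. After the last stage $n_F=2n$, so $\widetilde W=F$ has at most $m$ nonzeros.

Each round will preserve the row and column sums of $F$. Since $Y$ is stochastic, it also preserves those of $FY$. We assume inductively that $\|FY-W'\|_*\le1/b$.

*Scores.* Let $\xi_x=X^\top e_x$ and $\psi_y=(YX)^\top e_y$. For a nonzero position $e=(x,y)$ of $F$, put $a_e=\sqrt{F_{xy}}\,(\xi_x-\psi_y)$. For $u=Xg$, Jensen's inequality and (3.1) give
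$$\sum_e(a_e^\top g)^2=\sum_{x,y}F_{xy}\big(u_x-(Yu)_y\big)^2\le\sum_{x,z}(FY)_{xz}(u_x-u_z)^2\le4u^\top\Sigma'u .$$
Consequently
$$\Big\|\sum_ea_ea_e^\top\Big\|=O(1),\qquad\sum_e\|a_e\|^2=O(\tau). \tag{4.6}$$
Estimate the scores $\|a_e\|^2$ by (T2). For each test, set aside the quarter of the positions with the largest estimates. At least $f/2$ positions remain, and they satisfy $\|a_e\|^2=O(\tau/f)$ for both tests.

*A thinning round.* Apply (T3) to the bipartite graph formed by the remaining positions. Since $f>4bn_F$, we obtain at least $f/(4b)$ edge-disjoint even cycles of length at most $b$. For a cycle $c$, let $\lambda_c$ be the smallest entry of $F$ on it, choose alternating signs $s_e$, and put
$$F_c=\lambda_c\sum_{e=(x,y)\in c}s_e\,e_xe_y^\top .$$
This matrix has zero row and column sums. Form $\sum_c\pm F_c$ with independent random signs. Add to $F$ either this sum or its negative, whichever creates more zeros. The result is nonnegative, and at least half of the cycles lose an entry.

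Thus $f$ decreases by at least $f/(8b)$. There are $O(b\log n)$ rounds per stage, and at most $b^3$ rounds in all. Each costs $O^*(m)$ operations.

*The error.* Fix a row index $x_0$ on $c$. Because the row and column sums of $F_c$ vanish,
$$T_c:=X^\top F_cYX=\lambda_c\sum_{e=(x,y)\in c}s_e(\xi_x-\xi_{x_0})(\psi_y-\xi_{x_0})^\top .$$
Telescoping along the cycle expresses $\sqrt{\lambda_c}(\xi_x-\xi_{x_0})$ and $\sqrt{\lambda_c}(\psi_y-\xi_{x_0})$ as combinations of the $a_e$, $e\in c$, with coefficients in $[-1,1]$. If $A_c$ has these $a_e$ as columns, then $T_c=A_c\Theta_cA_c^\top$ with $\|\Theta_c\|\le b^2$. Also $\|A_c\|^2=O(b\tau/f)$. Hence
$$T_cT_c^\top,\ T_c^\top T_c\preceq C\,(b^5\tau/f)\,A_cA_c^\top .$$
By (4.6) and (T4), a round changes $X^\top FYX$ by at most $b^3\sqrt{\tau/m_0}$ w.h.p.

The accumulated change is therefore at most $b^6\sqrt{\tau/m_0}$. This is at most $\eta$ for $X=U$, and at most $1/(2b^3)$ for $X=U_0$. By (4.5), the latter bound closes the induction. ∎

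### 4.3. Removing the bias

Replacing $W'$ by one sparsifier is not accurate enough. Inversion is nonlinear, and the second order error in the transfer matrix need not be as small as $\eta$. We cancel these errors by combining several sparsifiers.

**Lemma 4.3.** *Let $q=\lceil2/\theta\rceil$, and let $W$ have at most $(q+1)m$ nonzeros. Suppose that $R$, $E$ and their transposes can be applied in $O(bm)$ operations. In $O^*(m)$ operations one can compute w.h.p. $O(1)$ networks $(\pi',W_\omega,R',E')$ and coefficients $c_\omega=O(1)$ such that each $W_\omega$ has at most $(q+1)m$ nonzeros and*
$$\Big\|R'K'^{-1}E'-\sum_\omega c_\omega R'(D_{\pi'}-W_\omega)^{-1}E'\Big\|=O(\eta\sqrt\rho).$$

*Proof.* Obtain $W_0$ from Lemma 4.2 with $U=0$. Put $G=(D_{\pi'}-W_0)^{-1}$ and $\Delta=W'-W_0$. The symmetric part of $G^{-1}$ is at least $(1-1/b)\Sigma'$, so $\|\Sigma'^{1/2}G\Sigma'^{1/2}\|\le2$. Define the symmetric multilinear maps
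$$\Lambda_l(A_1,\dots,A_l)=\frac1{l!}\sum_{\varsigma}R'GA_{\varsigma(1)}G\cdots A_{\varsigma(l)}GE',$$
where $\varsigma$ runs over all permutations and $\Lambda_0=R'GE'$. Let $\mathcal F(A)=R'(D_{\pi'}-W_0-A)^{-1}E'$. The Neumann series, (4.2) and $b^{-q}\le\eta$ give
$$\mathcal F(A)=\sum_{l=0}^q\Lambda_l(A,\dots,A)+O(\eta\sqrt\rho)\qquad\text{if }\|A\|_*\le2/b. \tag{4.7}$$
The matrix to be approximated is $\mathcal F(\Delta)$.

*Replacing the copies of $\Delta$.* For $i=1,\dots,q$ we construct $W_i$ and put $\Delta_i=W_i-W_0$. Let $U$ have as column blocks all the matrices
$$(R'GA_1G\cdots A_jG)^\top\qquad\text{and}\qquad\rho^{-1/2}\,GA_1G\cdots A_jGE',$$
with $0\le j<q$ and $A_1,\dots,A_j\in\{\Delta,\Delta_1,\dots,\Delta_{i-1}\}$.

There are $O(1)$ blocks, and those of the first kind have $N$ columns. All the $A$'s satisfy $\|A\|_*\le2/b$. Hence (4.2) gives the norm bounds required by Lemma 4.2, and (T1) supplies the products with $U$. Let $W_i$ be the output of that lemma. Then $\|\Delta_i\|_*\le2/b$.

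For $i\le l\le q$, each term of
$$\Lambda_l(\Delta_1,\dots,\Delta_{i-1},\Delta_i-\Delta,\Delta,\dots,\Delta)$$
is $\sqrt\rho/l!$ times a block of $U^\top(W_i-W')U$. Telescoping over $i$ and using (4.7), we obtain
$$\mathcal F(\Delta)=\sum_{l=0}^q\Lambda_l(\Delta_1,\dots,\Delta_l)+O(\eta\sqrt\rho). \tag{4.8}$$

*Returning to networks.* We have $\Lambda_0=\mathcal F(0)$. For $l\ge1$ put $\Delta_{\mathcal J}=\sum_{i\in\mathcal J}\Delta_i$. The polarization identity reads
$$\Lambda_l(\Delta_1,\dots,\Delta_l)=\frac1{l!}\sum_{\mathcal J\subseteq\{1,\dots,l\}}(-1)^{l-|\mathcal J|}\Lambda_l(\Delta_{\mathcal J},\dots,\Delta_{\mathcal J}).$$
For $0\le t\le1/q$, (4.7) shows that $\mathcal F(t\Delta_{\mathcal J})$ is within $O(\eta\sqrt\rho)$ of a polynomial of degree at most $q$ in $t$. The $l$th coefficient of this polynomial is $\Lambda_l(\Delta_{\mathcal J},\dots,\Delta_{\mathcal J})$. Interpolation at $t=j/q^2$, $0\le j\le q$, recovers it up to $O(\eta\sqrt\rho)$, with weights that depend only on $q$. Substitute these expressions into (4.8).

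Finally, $W_0+t\Delta_{\mathcal J}$ is a convex combination of $W_0,\dots,W_q$. It is therefore nonnegative, has the row and column sums of $W'$, and has at most $(q+1)m$ nonzeros. ∎

**Proposition 4.4.** *Let $Q$ be as in Proposition 3.2, and let $1/n\le\delta\le1$. In $O^*(n+N\delta^{-2})$ operations one can compute w.h.p. a matrix $\widetilde Q$ with $O^*(N\delta^{-2})$ nonzeros such that $\|Q-\widetilde Q\|\le\delta$.*

*Proof.* Take $\eta=\delta/b$. Starting from the network of $Q$, apply Lemmas 4.1 and 4.3, and repeat on each resulting network. Every generation multiplies $\mathbf 1^\top\pi$ by $2/b$. Initially $\mathbf 1^\top\pi\le2n^{k+1}$, so after $O(1)$ generations $\mathbf 1^\top\pi\le\eta$. The remaining transfer matrices then have norm at most $\eta$, and we drop them.

The bound $(q+1)m$ on the number of nonzeros is the same in all generations. Moreover, a polynomial $\sum_{i<b}a_iP_0^i$ with $a_i\ge0$ is the upper right block of
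$$\begin{bmatrix}P_0&a_0I\\0&I\end{bmatrix}\cdots\begin{bmatrix}P_0&a_{b-1}I\\0&I\end{bmatrix}.$$
Thus all matrices $R,E,\Psi$ that occur are products of $O(b)$ explicit nonnegative matrices of size $O(m)$. This verifies the hypotheses of Lemma 4.3 throughout. At total cost $O^*(m)$ we obtain
$$Q=\sum_\omega c_\omega Q_\omega+O(\eta\sqrt\rho),$$
with $O(1)$ terms and $c_\omega=O(1)$. Each $Q_\omega$ equals $\frac12R\Psi D_\pi^{-1}E$ for some network. By (4.3) it lies entrywise between $0$ and the transfer matrix of that network. Hence its row sums $r_x$ are at most $1$, and its column sums are at most $2\rho$.

Put $Q_\omega$ in the form (4.4). For a nonzero row $x$, we can then draw a column $z$ with probability $(Q_\omega)_{xz}/r_x$ in $O(b\log n)$ operations. Draw $t=\lceil\eta^{-2}\log n\rceil$ independent samples for each such row, and add up the matrices $t^{-1}r_xe_xe_z^\top$.

The sum has mean $Q_\omega$. Its centered terms have norm at most $2/t$, and the variance parameter in (T4) is at most $2\rho/t$. The sampling error is therefore $O(\eta\sqrt\rho)$ w.h.p. Combining the sampled matrices with the coefficients $c_\omega$ gives $O(Nt)$ nonzeros and total error $O(\delta b^{-1/2})\le\delta$. ∎

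## 5. Iterative solution and preconditioning

Start with $\mathcal X_0=\{1,\dots,n\}$. Obtain $\mathcal X_{j+1}$ from $\mathcal X_j$ by Proposition 3.2, and let $Q_j$ be the hitting matrix of $(\mathcal X_j,\mathcal X_{j+1})$. The sets need not be nested. Since $|\mathcal X_j|\le n(C\log n/b)^j$, the first empty set has index $\ell\le2/\theta+1$, and
$$1\le|\mathcal X_j|\le nb^{1-j}\qquad(j<\ell). \tag{5.1}$$

These sets define a multilevel method. Passing to the next level will reduce the cost by a factor of about $b$, and will require only about $\sqrt b$ iterations.

**Proposition 5.1.** *In $O^*(n)$ operations one can construct w.h.p. a symmetric positive definite operator $Z_0$, applicable in $O^*(n)$ operations, such that the spectrum of $Z_0(I+H^\top H)$ lies in $[1/(4\ell),2]$.*

*Proof.* For $v\in\mathbb R^n$ let $u_i=I_{\mathcal X_i}Hv$, and define
$$\nu_j(v)^2=\|v\|^2+\sum_{i=j}^{\ell-1}\|u_i\|^2,\qquad0\le j\le\ell .$$
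By (3.2), $u_j=Q_j[u_{j+1};v]$, and $\|Q_j\|^2\le\rho$. Therefore
$$\nu_{j+1}^2\le\nu_j^2\le(1+\rho)\nu_{j+1}^2,\qquad\|v\|^2+\|Hv\|^2\le\nu_0^2\le\ell\,\big(\|v\|^2+\|Hv\|^2\big). \tag{5.2}$$

*Sparse forms.* For $0\le j\le i<\ell$, apply Proposition 4.4 to $Q_i$ with tolerance
$$\delta_{ij}=c_0\,\rho^{-(i-j)/2},\qquad c_0=2^{-\ell}/(4\ell),$$
and call the result $\widetilde Q_{ij}$. By (5.1), $\delta_{ij}\ge1/n$ and $|\mathcal X_i|\delta_{ij}^{-2}=O(nb^{1-j})$. Thus $\widetilde Q_{ij}$ has $O^*(nb^{-j})$ nonzeros and is computed in $O^*(n)$ operations.

For fixed $j$, define $\tilde u_i=\widetilde Q_{ij}[\tilde u_{i+1};v]$ for $i=\ell-1,\dots,j$, where $\tilde u_\ell$ is the empty vector. Since $\|\widetilde Q_{ij}\|\le2\sqrt\rho$,
$$\|\tilde u_i-u_i\|\le2\sqrt\rho\,\|\tilde u_{i+1}-u_{i+1}\|+\delta_{ij}\,\nu_j(v).$$
Iterating gives $\|\tilde u_i-u_i\|\le2^\ell c_0\,\nu_j(v)$. The errors thus sum to at most $\nu_j(v)/4$.

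Let $H_jv=[\tilde u_j;\dots;\tilde u_{\ell-1}]$, $A_j=I+H_j^\top H_j$ and $A_\ell=I$. Then $\frac12\nu_j(v)^2\le v^\top A_jv\le2\nu_j(v)^2$, and (5.2) gives
$$\tfrac14A_{j+1}\preceq A_j\preceq4(1+\rho)A_{j+1}. \tag{5.3}$$

*Recursion.* Let $\mathcal K_j$ be the set of coordinates of $v$ that are read in evaluating $H_j,\dots,H_{\ell-1}$. These sets are nested, and $|\mathcal K_j|=O^*(nb^{-j})$. The matrix $A_j$ is block diagonal, with an identity block outside $\mathcal K_j$. Its block on $\mathcal K_j$ can be applied in $O^*(nb^{-j})$ operations.

We construct $Z_j$ with the same block structure and with $\frac12A_j^{-1}\preceq Z_j\preceq A_j^{-1}$. Take $Z_\ell=I$. By (5.3), the spectrum of $Z_{j+1}A_j$ lies in $[\frac18,4(1+\rho)]$. Applying (T5) on the block $\mathcal K_j$ gives $Z_j$, with a polynomial of degree $O(\sqrt b)$. The cost $t_j$ of applying this block satisfies
$$t_j\le C\sqrt b\,\big(O^*(nb^{-j})+t_{j+1}\big),\qquad t_\ell=0 .$$
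Since $\ell=O(1)$, we get $t_0=O^*(n\sum_jb^{-j/2})=O^*(n)$. The spectral bound follows from the second part of (5.2). ∎

We now return to general $L$ and $M$.

**Theorem 5.2.** *Fix $\gamma>0$ and $d,k,\chi$. Let $L,M$ satisfy (A1)–(A3), let $D$ be any nonnegative diagonal matrix, and put $S=LM^{-1}L^\top+D$. A randomized algorithm constructs w.h.p. a symmetric positive definite linear operator $\widehat S^{-1}$ such that all eigenvalues of $\widehat S^{-1}S$ lie in $[\frac12,1]$. The construction and each application take at most $Cn^{1+\gamma}$ arithmetic operations. The constant $C$ depends only on $\gamma,d,k,\chi$ and the prescribed exponent of the failure probability.*

*Proof.* It suffices to construct, at cost $O^*(n)$, a symmetric positive definite operator that is spectrally equivalent to $S^{-1}$ with known constants. Then (T5) gives the interval $[\frac12,1]$ in $O(1)$ further iterations. Because the exponent hidden in $O^*$ is absolute, a sufficiently small $\theta$ gives the stated cost.

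Suppose first that $M=I$ and that $L$ has nonpositive off-diagonal entries. By (T1), take $\widetilde G$ such that $\Xi=\widetilde G(I-P)-I$ has norm at most $n^{-4}$. Put
$$\widetilde H=\widetilde G\Gamma=(I+\Xi)H,\qquad\widetilde B^{-1}=\widetilde G\operatorname{diag}(B)^{-1}=(I+\Xi)B^{-1}.$$
The matrix $A=I+\widetilde H^\top\widetilde H$ is spectrally within a factor $2$ of $I+H^\top H$. Proposition 5.1 and (T5), with degree $O(\log n)$, give $Z$ such that $(1-n^{-2})A^{-1}\preceq Z\preceq A^{-1}$.

By the Woodbury identity, $I-\widetilde HZ\widetilde H^\top$ is within $n^{-2}$ of $(I+\widetilde H\widetilde H^\top)^{-1}$. Define
$$Z_S=\widetilde B^{-\top}(I-\widetilde HZ\widetilde H^\top)\widetilde B^{-1}.$$
Since $\|H\|^2\le n$, we obtain
$$\big\|B^\top Z_SB-(I+HH^\top)^{-1}\big\|=O(n^{-2}),\qquad(I+HH^\top)^{-1}\succeq\frac1{n+1}I .$$
By Proposition 3.1, the spectrum of $Z_SS$ lies in $[\frac14,4]$.

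For general signs we use Gremban's doubling [7]. Write $L=L_1+L_2$, where $L_2$ contains the positive off-diagonal entries, and put
$$\bar L=\begin{bmatrix}L_1&-L_2\\-L_2&L_1\end{bmatrix},\qquad T=\frac1{\sqrt2}\begin{bmatrix}I\\-I\end{bmatrix},\qquad\bar S=\bar L\bar L^\top+\begin{bmatrix}D&0\\0&D\end{bmatrix}.$$
The matrix $\bar L$ has nonpositive off-diagonal entries and satisfies (A1) and (A2) with the same $d$ and $\kappa$. Since $\bar LT=TL$ and $\bar L^\top T=TL^\top$, we have $S^{-1}=T^\top\bar S^{-1}T$. Hence $T^\top Z_{\bar S}T$ has the required property.

For general $M$, let $S_1=LL^\top/\max_iM_{ii}+D$. Then $S_1\preceq S\preceq\chi S_1$, and the previous case applies to $S_1$. ∎

The next result corresponds to the eigenvalue bounds of [16, Section 4] for the reduced system. Its intervals no longer involve $\zeta$.

**Corollary 5.3.** *Under (A1)–(A3), and with $\widehat S$ from Theorem 5.2, the eigenvalues of $\operatorname{blkdiag}(M,\widehat S)^{-1}J$ lie w.h.p. in*
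$$\Big[-1,\frac{1-\sqrt3}2\Big]\cup\Big[1,\frac{1+\sqrt5}2\Big].$$
*Hence MINRES reduces the preconditioned residual of the Newton equation by a factor $\eta\in(0,1)$ in $O(n^{1+\gamma}\log(2/\eta))$ operations, including setup. The bound is independent of $\alpha$, $\beta$, the control bounds and the active set.*

*Proof.* Let $\lambda\ne1$ be an eigenvalue with eigenvector $[y;p]$. Then $p\ne0$, and we normalize so that $p^\top\widehat Sp=1$. Put $a=p^\top LM^{-1}L^\top p$ and $c=p^\top Dp$. Then $a,c\ge0$ and $a+c\in[\frac12,1]$. Eliminating $y$ gives $(\lambda+c)(\lambda-1)=a$. A positive root is therefore at least $1$. The other bounds follow from
$$\lambda=\tfrac12\Big(1-c\pm\sqrt{(1-c)^2+4(a+c)}\Big).$$
The operation count follows from the standard MINRES estimate for two fixed intervals. ∎

## 6. The role of the assumptions

For the state equation alone, column dominance is as good as row dominance, and the mass matrix plays no role. The Schur complement behaves differently. The following reduction is in the spirit of Kyng and Zhang [10].

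**Proposition 6.1.** *Suppose that Theorem 5.2 remains true after one of the following changes:*

*(i) (A3) is relaxed to $\chi\le n^k$, with a constant $C$ that does not depend on $\chi$;*

*(ii) $M=I$, and row dominance in (A1) is replaced by column dominance.*

*Then, for every $\gamma>0$, every nonsingular system $Ax=g$ with $O(1)$ nonzeros per row and column and $\operatorname{cond}(A)\le n^{O(1)}$ can be solved w.h.p. to relative accuracy $\eta$ in $O(n^{1+\gamma}\log(2/\eta))$ operations.*

*Proof.* Scale $A$ so that its largest entry has modulus $1$, and split it into positive and negative parts, $A=A_+-A_-$. Let
$$A_1=c\begin{bmatrix}A_+&A_-\\I&I\end{bmatrix},$$
where the constant $c>0$ makes all row and column sums at most $1$. We have $A_1[x;z]=c\,[Ax+A_-(x+z);\,x+z]$. Thus $A_1$ is polynomially conditioned, and solving $A_1[x;z]=c\,[g;0]$ solves $Ax=g$.

Choose $\tau=n^{-O(1)}$ with $\tau I\preceq A_1A_1^\top$, and set
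$$L=\begin{bmatrix}I&-A_1\\0&I\end{bmatrix},\qquad M=\begin{bmatrix}\tau^{-1}I&0\\0&I\end{bmatrix},\qquad D=\begin{bmatrix}0&0\\0&I\end{bmatrix}.$$
The pair $(L,M)$ is admissible in case (i), and the pair $(LM^{-1/2},I)$ is admissible in case (ii). Both give the same $S$.

The leading block of $S^{-1}$ is $(\tau I+\frac12A_1A_1^\top)^{-1}$. The leading block of $\widehat S^{-1}$ therefore preconditions $A_1A_1^\top$ with condition number at most $6$. Now use (T5) and $A_1^{-1}=A_1^\top(A_1A_1^\top)^{-1}$. ∎

No almost linear time solver is known for this general class of systems.

## 7. Conclusions

Under (A1)–(A3), the Newton equations of sparse, box-constrained optimal control can be solved in almost linear time by a randomized method. The cost bound is independent of the regularization parameters and of the active set, and the state matrix may be far from symmetric. Proposition 6.1 indicates that row dominance and some restriction on the mass matrix cannot be removed by algebraic arguments alone without a general advance in sparse linear algebra.

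The constants grow very rapidly as $\gamma\to0$, and we have not implemented the method. We do not treat SUPG discretizations, nondiagonal control operators, rounding errors or the number of nonlinear iterations. Of the ingredients, the stopping sets of Proposition 3.2 seem closest to practical use, since computing them requires only solves with matrices of the same type as the state matrix.
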